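\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{^{\top}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\title{Global Shape Regulation of Elastically Dominated\\ Soft Robots without a Collocated Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known global shape regulators for underactuated soft robots need a collocated form, and hence an integrable actuation matrix. We remove this requirement for smooth, finite-dimensional, fully damped models with radially unbounded potential energy. Up to an energy level above all unforced equilibria, we assume that the actuation matrix has full rank and that the equilibria are elastically dominated. We prove three results about these equilibria. First, a PID-like law in velocity form makes any of them globally asymptotically stable, provided that the damping ratio along the equilibria exceeds an explicit threshold. The threshold and the structure of the law depend only on the statics. Second, the threshold is sharp among all controllers. Below it, there are inertia and damping matrices for which no input, however large or oscillatory, keeps the robot near the target. Third, at any positive damping, smooth model-based state feedback can regulate every one of these equilibria globally, with local exponential convergence, if and only if all their linearizations are stabilizable. This condition holds after almost every constant perturbation of the inertia. It follows that a full-rank actuation matrix allows regulation of every model in the class exactly when it is locally collocated up to an input transformation.
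\end{abstract}

\section{Introduction}
A continuum soft robot has many more degrees of freedom (DoF) than actuators. Its shape can still be controlled because elasticity and damping stabilize the directions that the actuators do not reach. Model-based control turns this observation into stability guarantees, as surveyed in \citet{survey}.

The strongest guarantees rest on the collocated form, in which each input acts on one coordinate. In \citet{decoupling}, this form is shown to exist exactly when the columns of the actuation matrix are exact differentials. Energy-based regulators for robots whose unactuated dynamics is dominated by elasticity appear in \citet{borja22}, and a saturated integral action is added in \citet{psatid}. These results are unified in \citet{source}, where elastic dominance yields global regulation of the whole shape. The recent controller for discrete elastic rods of \citet{liu} is local, and its proof also uses a potential for the actuation force. Passivity-based PID control of other mechanical systems likewise relies on an integrable passive output \citep{romero,borja26}.

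Ideal tendons and fluidic chambers are integrable. Actuators whose force or torque turns with the body, such as jets and propellers, are in general not. Shape regulation without a collocated form is stated as an open problem in \citet[Sec.~2.2]{source}. Two difficulties arise. There are no actuation coordinates in which to define an error. Moreover, a constant input is a nonconservative force, so it can feed self-excited oscillations, known as flutter, even when the stiffness is positive.

This paper addresses the problem for elastically dominated robots. Our contributions, under Assumptions~\ref{as:model} and~\ref{as:dom} below, are the following.
\begin{enumerate}[label=(\roman*)]
\item The equilibrium shapes form a contractible manifold. This provides a global substitute for the actuation error, after adding five virtual coordinates if necessary.
\item A PID-like law regulates the whole shape globally if a damping ratio $\zeta$ exceeds $\tau/2$ along the equilibria. The index $\tau$ measures the failure of integrability relative to the stiffness. Inertia and damping affect only the tuning.
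\item With the full model and state, all equilibria can be regulated globally if and only if all are linearly stabilizable. This is the case for almost every inertia, whatever the damping.
\item For every damping bound below $\tau/2$, some inertia and damping matrices satisfying that bound defeat every input. The Frobenius condition is therefore necessary and sufficient for a guarantee that covers all models.
\end{enumerate}

Several ingredients have precedents. Flutter under follower loads and damping bounds that prevent it are classical \citep{kirillov}, and \citet{cazzolli} showed that nonholonomic constraints can cause it. Integrating the passive output online is suggested, for integrable actuation, in \citet{decoupling}. Slow motion along equilibria underlies low-gain integral control \citep{desoer} and quasi-static deformation \citep{coron}. Charging the work of a feedback to a controller state is the idea of energy tanks \citep{duindam}. Our instability proof uses a Chetaev function \citep{khalil}. To our knowledge, the global results and the matching obstruction for arbitrary inputs are new.

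Section~\ref{sec:pre} gives the model and the control objective. Section~\ref{sec:error} constructs the error signal. Section~\ref{sec:reg} presents the regulators and their limits, Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:con} concludes. The longer proofs are in the appendix.

\subsection{Notation}
Smooth means $C^\infty$. The symbol $|\cdot|$ denotes the Euclidean norm and the induced matrix norm, $x^*$ is the conjugate transpose of $x$, and $P>0$ means that $P$ is symmetric and positive definite. The differential of a map $f$ is $\mathrm{d}f$. A cutoff is a smooth, compactly supported function with values in $[0,1]$.

\section{Preliminaries}\label{sec:pre}
We first introduce the dynamics, and then express elastic dominance without reference to actuation coordinates.

\subsection{Dynamic model}
The robot is described by the Lagrangian model
\begin{equation}\label{eq:dyn}
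M(q)\ddot q+C(q,\dot q)\dot q+D(q)\dot q+\nabla U(q)=A(q)u,
\end{equation}
where $q\in\R^n$, $u\in\R^m$ and $1\le m<n$. The potential $U$ includes elasticity and gravity. The Coriolis matrix is built from the Christoffel symbols of $M$, so $\dot M=C+C\T$. We write $v=\dot q$. The passive output is $y=A\T(q)v$, and $u\T y$ is the power supplied by the actuators.

\begin{assumption}\label{as:model}
The functions $M$, $D$, $U$ and $A$ are smooth, $M(q)>0$ and $D(q)>0$ for all $q$, and $U(q)\to\infty$ as $|q|\to\infty$.
\end{assumption}

No global bound on these functions is needed. We call $(U,A)$ the \emph{statics} of the robot.

\subsection{Equilibria and locked dynamics}
Define the force residual and the tangent stiffness by
\[
r(q,z)=\nabla U(q)-A(q)z,\qquad S(q,z)=\frac{\partial r}{\partial q}(q,z).
\]
If $r(q,z)=0$, then $(q,z)$ is an \emph{equilibrium pair} and $q$ is an \emph{equilibrium shape}. A critical point of $U$ is a \emph{rest shape}. The linearization of~\eqref{eq:dyn} at an equilibrium pair is
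\begin{equation}\label{eq:lin}
M\,\delta\ddot q+D\,\delta\dot q+S\,\delta q=A\,\delta u .
\end{equation}
Suppose that $A$ has rank $m$ there, and let the columns of $Z$ be a basis of $\ker A\T$. Imposing $A\T\delta q=0$, that is $\delta q=Zw$, gives the \emph{locked dynamics}
\begin{equation}\label{eq:locked}
M_u\ddot w+D_u\dot w+(K_u+N_u)w=0 .
\end{equation}
Here $M_u=Z\T MZ$ and $D_u=Z\T DZ$, while $K_u$ and $N_u$ are the symmetric and skew-symmetric parts of $Z\T SZ$.

Let $\alpha_i$ be the one-form defined by the $i$-th column of $A$. Since the Hessian of $U$ is symmetric,
\begin{equation}\label{eq:curv}
x\T(S-S\T)x'=\sum_{i=1}^m z_i\,\mathrm{d}\alpha_i(x,x'),\qquad x,x'\in\R^n .
\end{equation}
By the Frobenius theorem, an invertible input transformation makes the columns of $A$ locally exact if and only if all $\mathrm{d}\alpha_i$ vanish on $\ker A\T$. In that case $N_u=0$.

\subsection{Elastically dominated robots}
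\begin{assumption}\label{as:dom}
There are levels $c_0<c\le\infty$ such that
\begin{enumerate}[label=(\roman*)]
\item every rest shape satisfies $U<c_0$,
\item $A$ has rank $m$ on $\{U\le c\}$,
\item $K_u>0$ on the set $E$ of equilibrium shapes with $U<c$.
\end{enumerate}
\end{assumption}

In collocated coordinates, $K_u$ is the Hessian of $U$ in the unactuated variables. The elastically dominated robots of \citet{source} therefore satisfy Assumption~\ref{as:dom} with $c=\infty$. Here dominance is required only at equilibria, and only below the level $c$. Several rest shapes are allowed, and initial conditions may have any energy. Each $q\in E$ is held by a unique input, denoted by $\bar z(q)$.

\begin{definition}
At $q\in E$, the \emph{circulation index} and the \emph{damping ratio} are
\[
\tau(q)=\bigl|K_u^{-1/2}N_uK_u^{-1/2}\bigr|,\qquad
\zeta(q)=\min_{0\ne x\in\mathbb{C}^{n-m}}\frac{x^*D_ux}{2\sqrt{(x^*M_ux)(x^*K_ux)}} .
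\]
\end{definition}

Both numbers are independent of the basis $Z$, and $\tau$ depends only on the statics. If $D_u$ is proportional to $K_u$, then $\zeta$ is the usual damping ratio of the lowest mode of $(M_u,K_u)$. The next lemma is a form of the classical bound against flutter.

\begin{lemma}\label{lem:flutter}
If $\zeta(q)>\tau(q)/2$, then~\eqref{eq:locked} is asymptotically stable at $q$.
\end{lemma}
\begin{proof}
Suppose that $s=a+ib$ is a characteristic root with $a\ge0$ and eigenvector $x$. Put $\mu=x^*M_ux$, $d=x^*D_ux$, $\kappa=x^*K_ux$ and $i\nu=x^*N_ux$. Then $\mu s^2+ds+\kappa+i\nu=0$ and $|\nu|\le\tau\kappa$. The imaginary part gives $|b|\le\tau\kappa/d$, and the real part gives $\mu b^2\ge\kappa$. Hence $d^2\le\tau^2\mu\kappa$, so $\zeta\le\tau/2$.
\end{proof}

\subsection{Control objective}
\begin{problem}[Global shape regulation]\label{pb}
Given $q_d\in E$, find a smooth, time-invariant, dynamic state feedback such that the closed loop has a globally asymptotically stable and locally exponentially stable equilibrium with $(q,v)=(q_d,0)$.
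\end{problem}

The objective concerns the entire configuration. We write $z_d=\bar z(q_d)$.

\section{Shape errors: definition and existence}\label{sec:error}
Without actuation coordinates, the error signal has to come from the geometry of $E$. Although Assumption~\ref{as:dom}(iii) is pointwise, it constrains this geometry globally.

\begin{lemma}\label{lem:geom}
Under Assumptions~\ref{as:model} and~\ref{as:dom}, $E$ is a smooth $m$-dimensional manifold. At each $q\in E$ there is a unique $T(q)\in\R^{n\times m}$ with columns tangent to $E$ and $A\T T=I$. For $c_0\le\ell<c$, the set $E_\ell=E\cap\{U\le\ell\}$ is a compact contractible manifold with boundary $E\cap\{U=\ell\}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:geom}.
\end{proof}

Thus a motion along $E$ obeys $\dot q=Ty$. The following definition asks that $y=-e$ drive such a motion to the target.

\begin{definition}\label{def:error}
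A smooth map $e:\R^n\times\R^m\to\R^m$ is a \emph{shape error} for $q_d$ if there are a compact $m$-dimensional submanifold with boundary $\N\subset E$ containing $q_d$, a smooth $W:\N\to[0,1]$ with $W^{-1}(1)=\partial\N$, and $a>0$ such that
\begin{enumerate}[label=(\roman*)]
\item $W(q_d)=0$, $e(q_d,z_d)=0$ and, on $\N$,
\[
W\ge a|q-q_d|^2,\qquad \mathrm{d}W\,T\,e(q,\bar z(q))\ge a|q-q_d|^2,
\]
\item $z\T e(q,z)>0$ at every equilibrium pair with $q\notin\operatorname{int}\N$,
\item $e(q,z)=z$ outside a compact set.
\end{enumerate}
\end{definition}

Conditions (ii) and (iii) make the controller unload the robot outside the working range. Neither $M$ nor $D$ appears in the definition.

A contractible manifold need not be a ball, so we sometimes enlarge the model. The \emph{augmented robot} has five further coordinates, which obey $\ddot\eta+\dot\eta+\eta=u'$ with $\eta,u'\in\R^5$ and are simulated inside the controller. It satisfies Assumptions~\ref{as:model} and~\ref{as:dom} with the same levels. Its locked dynamics and the stabilizability of its linearizations are those of the original robot. Solving Problem~\ref{pb} for its shape $(q_d,0)$ solves the problem for $q_d$.

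\begin{lemma}\label{lem:error}
Let Assumptions~\ref{as:model} and~\ref{as:dom} hold and let $q_d\in E$. A shape error for $q_d$ exists if $m\le2$, or if $U$ has a single critical point and it is nondegenerate. In all cases, the augmented robot has a shape error for $(q_d,0)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:geom}.
\end{proof}

In two common situations, qualitative knowledge of the statics is enough.

\begin{example}[One input]
Let $m=1$ and $\max\{c_0,U(q_d)\}<\ell<c$, so that $E_\ell$ is an arc. Let $e_0(q)$ be any smooth output with $e_0(q_d)=0$ and $\mathrm{d}e_0\,T>0$ on $E$. Take a cutoff $\chi(q,z)$ supported in $\{U<c\}$ and equal to one at the pairs of $E_\ell$. Then $e=\chi e_0+(1-\chi)z$ is a shape error with $\N=E_\ell$. Indeed, $Te_0$ points away from $q_d$, so $\bar z\,e_0=\nabla U\T Te_0>0$ on $E\setminus\operatorname{int}E_\ell$.
\end{example}

\begin{example}[Feedforward]
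Suppose that every $z$ in a ball $|z-z_d|\le\rho_0$, with $\rho_0>|z_d|$, holds exactly one shape. Suppose also that these shapes form a compact set $\N\subset E$ on which $S+S\T>0$. Take a cutoff $\chi$ equal to one at their pairs. Then $e=z-\chi z_d$ is a shape error with $W=|\bar z-z_d|^2/\rho_0^2$. Condition (i) follows from $\mathrm{d}\bar z\,T=T\T ST$, obtained by differentiating $r(q,\bar z(q))=0$. Condition (ii) holds because $|z-z_d|>|z_d|$ implies $|z|^2>2z\T z_d$.
\end{example}

\section{Shape Regulators}\label{sec:reg}
We begin with a regulator that contains no dynamic model. We then add model-based terms for lightly damped robots, and finally show that the damping condition cannot be improved. Table~\ref{tab} collects the results.

\subsection{PID-like regulator in velocity form}
Consider
\begin{equation}\label{eq:pid}
u=z-K_Dy,\qquad \dot z=-k_Py-k_I\,e(q,z),
\end{equation}
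with $k_P,k_I>0$ and $K_D\ge0$. If $A\T=\mathrm{d}h$ and $e$ is a saturation of $h(q)-h(q_d)$, integrating the second equation gives the P-satI-D of \citet{source}. For a general $A$, the proportional term acts on $\int y\,\mathrm{d}t$. This integral depends on the path, but feeding it back still dissipates the total energy of robot and controller. The integral term slowly removes the offset that the path leaves behind.

\begin{theorem}\label{th:pid}
Let Assumptions~\ref{as:model} and~\ref{as:dom} hold, let $q_d\in E$, and let $e$ be a shape error for $q_d$, after augmentation if needed. Suppose that
\begin{equation}\label{eq:threshold}
\zeta(q)>\tfrac12\tau(q)\qquad\text{for all }q\in\N,
\end{equation}
or, more generally, that~\eqref{eq:locked} is asymptotically stable on $\N$. Fix $K_D\ge0$. For every sufficiently large $k_P$ there is $\bar k_I>0$ such that~\eqref{eq:pid} solves Problem~\ref{pb} whenever $0<k_I<\bar k_I$.
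\end{theorem}
\begin{proof}
See Appendix~\ref{app:pid}.
\end{proof}

The hypothesis involves only linearizations at equilibria, while the conclusion covers all initial conditions. It is automatic when the Frobenius condition holds, because then $\tau=0$.

\begin{remark}
All constants in the proof are obtained by compactness. One pair $(k_P,k_I)$ therefore serves any family of pairs $(M,D)$ that satisfies the hypothesis and depends smoothly on a parameter in a compact set.
\end{remark}

\subsection{Model-based regulator for arbitrary damping}
If the locked dynamics is unstable, flutter must be suppressed actively. A local feedback that does so may inject energy far from equilibrium. We compensate by unloading the robot whenever it vibrates. With $Y=(r(q,z),v)\in\R^{2n}$, let
\begin{equation}\label{eq:mb}
u=z+F(q,z)Y,\qquad \dot z=-k_Py-k_I\,e(q,z)-k_E|Y|^2z .
\end{equation}
The last term is quadratic in $Y$, so it leaves the linearization at the target unchanged.

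\begin{theorem}\label{th:mb}
Under Assumptions~\ref{as:model} and~\ref{as:dom}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Problem~\ref{pb} is solvable for every $q_d\in E$.
\item The linearization~\eqref{eq:lin} is stabilizable at every $q\in E$.
\end{enumerate}
When they hold, a solution has the form~\eqref{eq:mb}, after augmentation if needed. Moreover, for any given $M$ and $D$, they hold for the robot with inertia $M(q)+M_0$ for Lebesgue-almost every constant matrix $M_0>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mb}.
\end{proof}

\subsection{Limits of all regulators}
Failure of linear stabilizability does not by itself exclude nonsmooth or time-varying control. Fast vibration, in particular, can hold a mechanical system near a configuration that is otherwise unstable \citep{bullo}. The next result excludes these possibilities too. It places no bound on the input or on the velocity.

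\begin{theorem}\label{th:no}
Let the statics satisfy Assumptions~\ref{as:model} and~\ref{as:dom}, let $q_d\in E$, and let $0<\zeta_0<\tau(q_d)/2$. There are smooth $M,D>0$ with $\zeta\ge\zeta_0$ on $E$, a neighborhood $\mathcal U$ of $q_d$ in $\R^n$, and a submanifold $\Sigma$ of codimension two with the following property. For every locally integrable input, the motion that starts with zero velocity from any point of $\mathcal U\setminus\Sigma$ leaves $\mathcal U$ in finite time.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:no}.
\end{proof}

For fixed statics, $\frac12\sup_E\tau$ is therefore an exact threshold. If $\zeta_0$ exceeds it, then~\eqref{eq:pid} regulates every shape in $E$ for every robot with $\zeta\ge\zeta_0$. If $\zeta_0$ is below it, one of these robots has a shape that no controller can stabilize.

\begin{corollary}\label{cor}
Let $A$ be smooth and of rank $m$ everywhere. The following are equivalent.
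\begin{enumerate}[label=(\roman*)]
\item Near every configuration, the dynamics admits a collocated form after an invertible input transformation.
\item Problem~\ref{pb} is solvable for all $U$, $M$, $D$ and $c$ satisfying Assumptions~\ref{as:model} and~\ref{as:dom}, and all $q_d\in E$.
\end{enumerate}
\end{corollary}
\begin{proof}
If (i) holds, then $\tau=0$ and Theorem~\ref{th:pid} applies. Otherwise, there are $q_d$ and $z_d$ such that $\sum_i z_{d,i}\,\mathrm{d}\alpha_i$ does not vanish on $\ker A\T(q_d)$. Put $b=A(q_d)z_d\ne0$ and
\[
U=\tfrac{\gamma}{2}|q-q_d|^2+b\T(q-q_d)=\frac{|\nabla U|^2-|b|^2}{2\gamma},\qquad c_0=0,\quad c=\frac1\gamma .
\]
As $\gamma\to\infty$, the set $\{U\le c\}$ shrinks to $q_d$, and $|\nabla U|^2\le2+|b|^2$ on it. Hence $\bar z$ stays bounded and $S=\gamma I+O(1)$ on $E$. Assumption~\ref{as:dom} thus holds for large $\gamma$, and $\tau(q_d)>0$ by~\eqref{eq:curv}. Theorem~\ref{th:no} then contradicts (ii).
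\end{proof}

\begin{remark}
Dominance is needed in the same sense. Suppose that $K_u$ has a negative eigenvalue at an equilibrium shape where $A$ has rank $m$. Then some $M,D>0$ produce the escape described in Theorem~\ref{th:no}, with $\Sigma$ of codimension one. See the end of Appendix~\ref{app:no}.
\end{remark}

\begin{table}[h]
\centering\small
\caption{Summary of the results under Assumptions~\ref{as:model} and~\ref{as:dom}.}\label{tab}
\begin{tabular}{lllll}
\toprule
Controller & Measures & Condition & Conclusion & Theorem\\
\midrule
\eqref{eq:pid} & $y$ and $e$ & $\zeta>\tau/2$ on $\N$ & global regulation & \ref{th:pid}\\
\eqref{eq:mb} & full state & \eqref{eq:lin} stabilizable on $E$ & global regulation & \ref{th:mb}\\
any input & anything & $\zeta_0<\tau(q_d)/2$ & escape for some $M$, $D$ & \ref{th:no}\\
\bottomrule
\end{tabular}
\end{table}

\section{Examples}\label{sec:ex}
\subsection{A soft arm twisted at the tip}
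Consider an inextensible and unshearable segment of unit length and circular section, without gravity and with axisymmetric mass and damping. Its strain $q\in\R^3$ is constant, with bending components $q_1,q_2$ and twist $q_3$. For an incompressible material, in units of the bending stiffness,
\[
U=\tfrac12(q_1^2+q_2^2)+\tfrac13q_3^2 .
\]
The input is a torque about the tangent at the tip. The right Jacobian of the exponential map of $SO(3)$ gives
\[
A=\begin{pmatrix}aq_2+bq_1q_3\\-aq_1+bq_2q_3\\1-b(q_1^2+q_2^2)\end{pmatrix},\qquad
a=\frac{1-\cos|q|}{|q|^2},\quad b=\frac{|q|-\sin|q|}{|q|^3}.
\]
Take $0<c<4\pi^2/3$. On $\{U\le c\}$ we have $|q|<2\pi$, so $a>0$ and $A\ne0$. Multiplying $\nabla U=Az$ by $(q_2,-q_1,0)$ gives $za(q_1^2+q_2^2)=0$. Hence $E$ consists of the straight shapes $(0,0,\varphi)$, with $\bar z=2\varphi/3$. At these shapes,
\[
K_u=\frac13\Bigl(1+\frac{2\sin\varphi}{\varphi}\Bigr)I>0,\qquad
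\frac{\tau}{2}=\frac{1-\cos\varphi}{|\varphi+2\sin\varphi|}.
\]
The arm is elastically dominated, and the threshold for a quarter turn is about $0.28$. If~\eqref{eq:threshold} holds for $|\varphi|\le|\varphi_d|$, then Theorem~\ref{th:pid} gives global regulation with the twist error $e_0=q_3-\varphi_d$.

The threshold is attained by the physical inertia of this arm. Rotational symmetry makes $M_u$ and $D_u$ multiples of the identity, and it decouples bending from the twist and from the input in~\eqref{eq:lin}. After a time scaling, the bending roots solve $s^2+2\zeta s+1\pm i\tau=0$. They cannot be moved by feedback, and some have positive real part when $\zeta<\tau/2$. No smooth feedback then stabilizes the shape. This is the mechanism of the Nicolai paradox \citep{nicolai}.

\subsection{Approximate actuation coordinates are not enough}
Let $q=(x,w)\in\R\times\mathbb{C}$ and $d>0$, and consider
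\[
\ddot x+d\dot x+x=u,\qquad \ddot w+d\dot w+w=i f(|w|)\,w\,u,
\]
where $f$ is smooth and real, vanishes near zero, and has $f(1)=1$. All equilibria have $w=0$, and $x$ is an exact actuation coordinate near each of them. Yet $x=u=d$, $w=\exp(it)$ is a solution. A controller that measures only $x$ and $\dot x$ cannot distinguish it from the equilibrium $(d,0)$, so it cannot regulate that shape globally. In contrast, Assumption~\ref{as:dom} holds with $c=\infty$ and $\tau=0$. Therefore~\eqref{eq:pid} regulates every equilibrium globally for every $d>0$.

\section{Conclusions}\label{sec:con}
Elastically dominated soft robots do not need a collocated form for global shape regulation. Above the damping threshold $\tau/2$, a PID-like law built from the statics suffices. Below it, model-based feedback succeeds for almost every inertia, but there are exceptional inertia and damping matrices for which every input fails. Integrability is exactly what rules out such exceptions for all potentials.

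The results concern finite-dimensional models, and the gain bounds may depend on the discretization. The bound on $k_I$ is not explicit, and a small $k_I$ means slow transfer between distant shapes. The inertia in Theorem~\ref{th:no} is not claimed to arise from a mass distribution on a prescribed body. The borderline case $\zeta=\tau/2$ and experimental validation remain open.

\appendix
\section*{Appendix}

\section{Proof of Lemmas~\ref{lem:geom} and~\ref{lem:error}}\label{app:geom}

\paragraph{Lemma~\ref{lem:geom}.}
Locally, $E$ is the zero set of $Z\T\nabla U$, for a smooth choice of $Z$. This function equals $Z\T r(q,z)$ for every fixed $z$, so its differential at a point of $E$ is $Z\T S$. The matrix $Z\T SZ$ is invertible because $K_u>0$. Hence $E$ is an $m$-manifold whose tangent space is complementary to $\ker A\T$, and this defines $T$. We have
\begin{equation}\label{eq:dU}
T\T\nabla U=\bar z\quad\text{on }E,
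\end{equation}
so the critical points of $U|_E$ are the rest shapes. Thus $\ell$ is a regular value of $U|_E$, and $E_\ell$ is a manifold with the stated boundary.

The compact set $\Omega=\{U\le\ell\}$ is contractible. Indeed, $U$ is proper and has no critical value in $[\ell,\infty)$, so $\R^n$ deformation retracts onto $\Omega$ along gradient lines. We show that $E_\ell$ is a retract of $\Omega$.

Let $\Pi(q)$ be the orthogonal projector onto $\ker A\T(q)$, and put $g=\Pi\nabla U$. The zero set of $g$ in $\Omega$ is $E_\ell$, which is therefore compact. On $E_\ell$ we have $\mathrm{d}g=\Pi S$. Since $K_u>0$, compactness gives $\mu,\delta>0$ such that
\[
x\T\mathrm{d}g(q)\,x\ge\mu|x|^2\qquad\text{if }q\in\Omega,\ |g(q)|\le\delta,\ x\in\ker A\T(q).
\]
Along the flow $\dot q=-g(q)$ we have $\dot U=-|g|^2$. So $\Omega$ is forward invariant, and every trajectory reaches $\{|g|\le\delta\}$ by the time $(\ell-\min U)/\delta^2$. From then on $\frac{\mathrm{d}}{\mathrm{d}t}|g|^2\le-2\mu|g|^2$, because $g\in\ker A\T$. The flow maps therefore converge uniformly on $\Omega$ as $t\to\infty$. Their limit is a continuous retraction onto $E_\ell$. A retract of a contractible space is contractible. \qed

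\paragraph{Lemma~\ref{lem:error}.}
Fix $\ell$ with $\max\{c_0,U(q_d)\}<\ell<c$. We first show that $E_\ell$ is diffeomorphic to a closed ball in each of the three cases.

For $m\le2$, this follows from Lemma~\ref{lem:geom} and the classification of curves and surfaces. If $U$ has a single critical point and it is nondegenerate, then~\eqref{eq:dU} shows that the only critical point of $U|_E$ is a nondegenerate minimum. The Morse lemma and the gradient flow give the claim.

For the augmented robot we use a theorem of Smale \citep[\S9, Proposition~A]{milnor}: a compact contractible smooth manifold of dimension at least six with simply connected boundary is diffeomorphic to a closed ball. The augmented version of $E_\ell$ has dimension $m+5$, and it is compact and contractible by Lemma~\ref{lem:geom}. Its boundary is $\{(q,\eta):q\in E,\ U(q)+|\eta|^2/2=\ell\}$. The part with $\eta\ne0$ is diffeomorphic to $\operatorname{int}E_\ell\times\mathbb{S}^4$, which is simply connected. The rest is a submanifold of codimension five. Hence the boundary is simply connected, and the theorem applies.

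Now let $\psi$ be a diffeomorphism from $\N=E_\ell$ to the closed unit ball with $\psi(q_d)=0$. Put $W=|\psi|^2$, $X=(\mathrm{d}\psi)^{-1}\psi$ and $e_0=A\T X$, and extend $e_0$ smoothly to $\R^n$. On $\N$ we have $Te_0=X$ and $\mathrm{d}W\,X=2W$. On $\partial\N$ the field $X$ points outward, so $\bar z\T e_0=\nabla U\T X>0$. By continuity, $\bar z\T e_0>0$ on $E\cap\{\ell\le U\le\ell'\}$ for some $\ell'\in(\ell,c)$.

Take a cutoff $\chi(q,z)$ supported in $\{U<\ell'\}$ and equal to one at the pairs of $\N$, and set $e=\chi e_0+(1-\chi)z$. Conditions (i) and (iii) of Definition~\ref{def:error} hold by construction. An equilibrium pair with $q\notin\operatorname{int}\N$ has $U\ge\ell$, and hence $z\ne0$. This gives (ii). \qed

\section{Proof of Theorem~\ref{th:pid}}\label{app:pid}
We prove two statements that also serve for Theorem~\ref{th:mb}. Write $k=k_P$, $\varepsilon=k_I$, $S_k=S+kAA\T$ and
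\[
L_k=\begin{pmatrix}0&I\\-M^{-1}S_k&-M^{-1}D\end{pmatrix},\qquad
B=\begin{pmatrix}0\\M^{-1}A\end{pmatrix}.
\]

\begin{lemma}\label{lem:gain}
If~\eqref{eq:locked} is asymptotically stable on a compact subset of $E$, then $L_k$ is Hurwitz on that subset for all large $k$.
\end{lemma}
\begin{proof}
Otherwise, along a sequence $k\to\infty$, there are points $q$ of the subset, unit vectors $x\in\mathbb{C}^n$ and numbers $s=a+ib$ with $a\ge0$ such that $(Ms^2+Ds+S_k)x=0$. Multiplying by $x^*$ gives
\begin{align*}
b\,(2a\,x^*Mx+x^*Dx)&=-\operatorname{Im}x^*Sx,\\
a^2x^*Mx+a\,x^*Dx+k|A\T x|^2&=b^2x^*Mx-\operatorname{Re}x^*Sx .
\end{align*}
The first identity bounds $b$. The second then bounds $a$ and forces $A\T x\to0$. Pass to a convergent subsequence in $Z\T(Ms^2+Ds+S)x=0$. The limit is a characteristic root of~\eqref{eq:locked} with nonnegative real part, which is a contradiction.
\end{proof}

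\begin{proposition}\label{prop}
Let Assumptions~\ref{as:model} and~\ref{as:dom} hold, and let $e$ be a shape error for $q_d$. There is $k_0$, independent of $M$ and $D$, such that the following holds for $k\ge k_0$. Let $F$ be smooth with compact support in $\{z\ne0\}$, and choose $f\ge0$ with $|AF|\le f|z|^2$. Suppose that
\[
L=L_k+BF\operatorname{diag}(S_k,I)
\]
is Hurwitz at all pairs of $\N$. Then~\eqref{eq:mb} with $k_E=2kf$ solves Problem~\ref{pb} for all sufficiently small $\varepsilon>0$.
\end{proposition}

\begin{proof}
Once $k$ and $F$ are fixed, all constants below, including those in $O(\cdot)$, are independent of $\varepsilon\in(0,1]$.

\emph{Step 1: a trapping region independent of $\varepsilon$.}
Let $G=\mathrm{d}\bar z\,T\in\R^{m\times m}$. For $x\in\N$, put $e_0(x)=e(x,\bar z(x))$ and $\sigma=|x-q_d|$. Both $\mathrm{d}W$ and $e_0$ are $O(\sigma)$. By Definition~\ref{def:error}(i), we can choose $k_0>\max_\N|G|$ so that
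\begin{equation}\label{eq:slow}
\mathrm{d}W\,T(kI+G)^{-1}e_0\ge\frac{a}{2k}\sigma^2\qquad\text{on $\N$, for }k\ge k_0 .
\end{equation}

Introduce coordinates $(x,\rho)\in E\times\R^n$ by
\[
q=x+\rho,\qquad z=\bar z(x)-kA\T(x)\rho .
\]
On $\N\times\{0\}$ this map is injective, and its differential is invertible because $kI+G$ is. It is therefore a diffeomorphism near that compact set. Put $\xi=(\rho,v)$. Then $Y=\operatorname{diag}(S_k(x),I)\xi+O(|\xi|^2)$.

Write $\dot x=T\nu$, so that $\dot\rho=v-T\nu$. Differentiating the expression for $z$ gives
\[
\dot z=\bigl(kI+G+O(|\rho|)\bigr)\nu-kA\T(x)v .
\]
Compare this with~\eqref{eq:mb}. The terms linear in $v$ cancel up to $O(|\rho||v|)$. Together with~\eqref{eq:dyn}, this yields
\begin{align*}
\dot x&=-\varepsilon T(kI+G)^{-1}e_0(x)+O(|\xi|^2+\varepsilon|\xi|),\\
\dot\xi&=L(x)\xi+O(|\xi|^2+\varepsilon|\xi|+\varepsilon\sigma).
\end{align*}
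Let $P(x)>0$ solve $L\T P+PL=-I$. It is smooth on $\N$. By~\eqref{eq:slow}, there are $\kappa,\delta_0>0$ such that, for $x\in\N$, $|\xi|\le\delta_0$ and $\varepsilon\le\delta_0$,
\[
\dot W\le-\frac{a\varepsilon}{2k}\sigma^2+\kappa|\xi|^2+\kappa\varepsilon\sigma|\xi|,\qquad
\frac{\mathrm{d}}{\mathrm{d}t}\,\xi\T P\xi\le-\frac12|\xi|^2+\kappa\varepsilon\sigma|\xi| .
\]
Choose $\Lambda\ge4\kappa$ so large that $\Lambda\xi\T P\xi<1$ implies $|\xi|<\delta_0$. The function $V_1=W(x)+\Lambda\xi\T P\xi$ satisfies
\[
\dot V_1\le-\frac{a\varepsilon}{2k}\sigma^2-\frac{\Lambda}{4}|\xi|^2+\kappa(1+\Lambda)\varepsilon\sigma|\xi| .
\]
For small $\varepsilon$, the right side is negative definite in $(\sigma,|\xi|)$.

The set $\mathcal O=\{x\in\N,\ V_1<1\}$ is open and independent of $\varepsilon$. It contains every state with $q\in\operatorname{int}\N$, $v=0$ and $z=\bar z(q)$. The sublevel sets of $V_1$ below $1$ are compact subsets of $\mathcal O$, and $V_1$ is comparable to $\sigma^2+|\xi|^2$. Thus $(q,v,z)=(q_d,0,z_d)$ is exponentially stable and attracts all of $\mathcal O$.

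\emph{Step 2: an absorbing set independent of $\varepsilon$.}
The function
\[
H=\tfrac12v\T Mv+U+\frac{|z|^2}{2k}
\]
is radially unbounded. In its derivative the power $z\T y$ cancels, and
\begin{align}
\dot H&=-v\T Dv+v\T AFY-2f|z|^2|Y|^2-\frac\varepsilon k z\T e\notag\\
&\le-v\T Dv-f|z|^2|Y|^2-\frac\varepsilon k z\T e .\label{eq:energy}
\end{align}
Outside a compact set of pairs $(q,z)$ we have $z\T e=|z|^2$. On that set, $\dot H<0$ for all large $|v|$, uniformly in $\varepsilon$. Hence there is $h>c_0$ such that $\dot H\le0$ on $\{H\ge h\}$, with equality only if $v=0$ and $z=0$. All solutions are therefore bounded, and the compact set $\mathcal K=\{H\le h+1\}$ is forward invariant.

Suppose that a solution never enters $\mathcal K$. By the LaSalle principle, it approaches an invariant subset of $\{H\ge h+1\}$ on which $v=0$ and $z=0$. There $u=0$, so $\nabla U=0$ and $H=U<c_0$. This is a contradiction, so every solution enters $\mathcal K$.

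\emph{Step 3: every solution enters $\mathcal O$.}
Along the closed loop,
\[
\frac{\mathrm{d}}{\mathrm{d}t}(Mv)=(C\T-D)v-r+AFY,\qquad
\dot r=S_kv+\varepsilon Ae+2kf|Y|^2Az .
\]
On the compact set $\mathcal K$, Young's inequality gives a constant $\kappa'$ with
\[
\frac{\mathrm{d}}{\mathrm{d}t}(r\T Mv)\le-\tfrac12|r|^2+\kappa'\bigl(|v|^2+f|z|^2|Y|^2+\varepsilon^2\bigr).
\]
Let $V_2=H+\delta\,r\T Mv$, with $\delta\in(0,1)$ small. By~\eqref{eq:energy}, there is $\mu>0$ such that
\[
\dot V_2\le-\mu|Y|^2-\frac\varepsilon k z\T e+\kappa'\varepsilon^2\qquad\text{on }\mathcal K .
\]
A point of the compact set $\mathcal K\setminus\mathcal O$ with $Y=0$ is an equilibrium pair with $q\notin\operatorname{int}\N$. At such a point $z\T e>0$, by Definition~\ref{def:error}(ii). Compactness then gives $\Theta,\beta>0$ with $z\T e+\Theta|Y|^2\ge\beta$ on $\mathcal K\setminus\mathcal O$. If $\varepsilon\le\min\{\mu k/\Theta,\ \beta/(2k\kappa')\}$, it follows that
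\[
\dot V_2\le-\frac{\varepsilon\beta}{2k}\qquad\text{on }\mathcal K\setminus\mathcal O .
\]
Since $V_2$ is bounded on $\mathcal K$, every solution enters $\mathcal O$. Step~1 completes the proof.
\end{proof}

To obtain Theorem~\ref{th:pid}, absorb the derivative action by replacing $D$ with $D+AK_DA\T$. This does not change $D_u$. By Lemmas~\ref{lem:flutter} and~\ref{lem:gain}, $L_k$ is Hurwitz on $\N$ for large $k$. Apply Proposition~\ref{prop} with $F=0$ and $f=0$. \qed

\section{Proof of Theorem~\ref{th:mb}}\label{app:mb}
\paragraph{Necessity.}
At a locally exponentially stable equilibrium, the Jacobian of a smooth closed loop is Hurwitz. Hence the linearized plant is stabilizable, and (i) implies (ii).

\paragraph{Sufficiency.}
Assume (ii), and take a shape error from Lemma~\ref{lem:error}. The rest shapes form a compact subset of $\N$. On it $\bar z=0$, so $\tau=0$ by~\eqref{eq:curv}. By Lemmas~\ref{lem:flutter} and~\ref{lem:gain}, we can fix $k\ge k_0$ so that $L_k$ is Hurwitz at all rest shapes. Since $K_u>0$, we can also take $k$ so large that $S_k+S_k\T>0$ on $\N$.

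The matrix $L_k$ differs from the state matrix of~\eqref{eq:lin} by a state feedback, so $(L_k,B)$ is stabilizable on $\N$. At each point there are therefore matrices $Q>0$ and $R$ with
\begin{equation}\label{eq:lmi}
L_kQ+QL_k\T+BR+R\T B\T<0,
\end{equation}
and they satisfy~\eqref{eq:lmi} on a neighborhood of the point. At a rest shape take $R=0$. At any other point take a neighborhood whose closure contains no rest shape.

Inequality~\eqref{eq:lmi} is convex in $(Q,R)$. A finite partition of unity thus gives smooth solutions $Q(q)$, $R(q)$ on $\N$, with $R=0$ near the rest shapes. Put $F_0=RQ^{-1}\operatorname{diag}(S_k^{-1},I)$ and extend it smoothly to $\R^n$. Multiply it by a cutoff supported in $\{z\ne0\}$ and equal to one at the pairs of $\N$ where $F_0\ne0$. For the resulting $F$, the matrix $L=L_k+BRQ^{-1}$ is Hurwitz on $\N$. Proposition~\ref{prop} gives (i).

\paragraph{Almost every inertia.}
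Suppose that (ii) fails for $M+M_0$. By the Hautus test, there are $q\in E$, a unit vector $x\in\mathbb{C}^n$ and $s$ with $\operatorname{Re}s\ge0$ such that
\begin{equation}\label{eq:pbh}
A\T x=0,\qquad \bigl((M+M_0)s^2+Ds+S\T\bigr)x=0 .
\end{equation}
With $\mu=x^*(M+M_0)x>0$, this gives
\begin{equation}\label{eq:quad}
\mu s^2+(x^*Dx)\,s+x^*S\T x=0 .
\end{equation}
Dominance gives $\operatorname{Re}x^*S\T x>0$, so $s\ne0$. The root $s$ is simple, because the sum of the two roots is negative. Also, $x$ is not a multiple of a real vector, since otherwise all coefficients of~\eqref{eq:quad} would be positive and both roots would be stable.

Let $\mathcal P$ be the set of tuples $(q,[x],\mu,s)$ in which $q\in E$, $[x]$ is a complex line in $\ker A\T(q)$ not spanned by a real vector, $\mu>0$, and $s$ is a nonzero simple root of~\eqref{eq:quad} for a unit representative $x$. By the implicit function theorem, $\mathcal P$ is empty or is a manifold of dimension
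\[
m+2(n-m-1)+1=2n-m-1 .
\]
For a tuple in $\mathcal P$, the second equation in~\eqref{eq:pbh} reads $M_0x=b$, where $b=-(M+D/s+S\T/s^2)x$. The real and imaginary parts of $x$ are independent. Hence the map $M_0\mapsto M_0x$ on real symmetric matrices has rank $2n-1$, and its range is $\{b:x^*b\in\R\}$. By~\eqref{eq:quad}, $x^*b=\mu-x^*Mx$ is real.

The solutions $M_0$ therefore form a smooth affine bundle over $\mathcal P$, of total dimension
\[
(2n-m-1)+\tfrac12n(n+1)-(2n-1)=\tfrac12n(n+1)-m .
\]
Its image in the symmetric matrices has measure zero and contains every exceptional $M_0$. \qed

\section{Proof of Theorem~\ref{th:no}}\label{app:no}
We construct a function that is affine in the momentum and whose derivative does not contain the input. We then choose the inertia so that this derivative is positive at all velocities.

\paragraph{Coordinates.}
Write $\tau=\tau(q_d)$ and $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. By the real normal form of $K_u^{-1/2}N_uK_u^{-1/2}$, there is a smooth $Z_0(q)\in\R^{n\times2}$, defined near $q_d$, such that
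\[
A\T Z_0\equiv0,\qquad (Z_0\T SZ_0)(q_d)=S_0:=I+\tau J .
\]
Put $w=S_0^{-1}Z_0\T\nabla U\in\R^2$. At $q_d$ we have $w=0$ and $\mathrm{d}w\,Z_0=I$. Thus $\Sigma=\{w=0\}$ is locally a submanifold of codimension two, transverse to the columns of $Z_0$.

Every nearby $q$ can be written uniquely as $q'+Z_0(q')t$, with $q'\in\Sigma$ and $t\in\R^2$ small. Let $x(q)\in\R^{n-2}$ be coordinates of $q'$ on $\Sigma$, with $x(q_d)=0$. Then $(x,w)$ is a chart. Put $\varrho=|x|+|w|$. In this chart, the $x$-block of $Z_0$ vanishes on $\{w=0\}$, and the $w$-block is $I+O(\varrho)$.

\paragraph{Inertia and damping.}
Fix $d\in(2\zeta_0,\tau)$. Near $q_d$, define
\[
v\T Mv=(1+\Lambda|w|^2)|\dot x|^2+|\dot w|^2,\qquad
v\T Dv=d_x|\dot x|^2+d|\dot w|^2 .
\]
Let $K=(S+S\T)/2$. At $q_d$ and in the chart, $M=I$ for every $\Lambda$, and the $w$-block of $K$ is $I$. We can therefore fix $d_x$, independently of $\Lambda$, so that at $q_d$
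\begin{equation}\label{eq:ratio}
D>2\zeta_0M,\qquad D>2\zeta_0K .
\end{equation}
The constant $\Lambda>0$ is chosen below. After that choice, extend $M$ and $D$ to smooth positive definite matrices on $\R^n$. By Assumption~\ref{as:dom}(ii), $K$ is bounded on bounded subsets of $E$. We can thus multiply $D$ by a smooth function, at least one everywhere and equal to one near $q_d$, so that~\eqref{eq:ratio} holds on all of $E$. This implies $\zeta\ge\zeta_0$ on $E$.

\paragraph{A Chetaev function.}
Put $\beta=2\tau/d^2$ and consider the vector field $X=Z_0(I-\beta J)w$. The work of the input and of the potential force along $X$ is
\begin{equation}\label{eq:work}
X\T(Au-\nabla U)=-w\T(I+\beta J)S_0w=(\beta\tau-1)|w|^2 .
\end{equation}
Let $X_x$ and $X_w$ be the components of $X$ in the chart, and put $\omega=|w||\dot x|$. Along any motion,
\begin{align*}
X_x&=O(|w|^2),& \dot X_x&=O\bigl(|w|(|\dot w|+\omega)\bigr),\\
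X_w&=(I-\beta J)w+O(\varrho|w|),& \dot X_w&=(I-\beta J)\dot w+O(\varrho|\dot w|+\omega).
\end{align*}
With $p_x=(1+\Lambda|w|^2)\dot x$, define
\[
\Phi=p_x\T X_x+\dot w\T X_w+\tfrac d2|w|^2 .
\]
The Euler--Lagrange equations and~\eqref{eq:work} give, for every input and almost every time,
\[
\dot\Phi=p_x\T\dot X_x+\dot w\T\dot X_w+\Lambda|\dot x|^2w\T X_w-d_x\dot x\T X_x-d\,\dot w\T(X_w-w)+(\beta\tau-1)|w|^2 .
\]
Where $\Lambda|w|^2\le1$, the estimates above yield
\begin{align*}
\dot\Phi\ge{}&|\dot w|^2+d\beta\,\dot w\T Jw+(\beta\tau-1)|w|^2+\Lambda\omega^2\\
&-\kappa\,\omega(|w|+|\dot w|+\omega)-\kappa\varrho\,(|w|^2+|\dot w|^2+\Lambda\omega^2),
\end{align*}
with $\kappa$ independent of $\Lambda$ and of the velocity. The first three terms form a positive definite quadratic form, because
\[
\beta\tau-1-\frac{d^2\beta^2}{4}=\frac{\tau^2}{d^2}-1>0 .
\]
Choose $\Lambda$ large enough to absorb the first error term by Young's inequality. Then choose a bounded neighborhood $\mathcal U$ of $q_d$ on which the local formulas for $M$ and $D$ hold, $\Lambda|w|^2\le1$, and $\varrho$ is small enough to absorb the second error term. On $\mathcal U$ we also have $\Phi=O(|w|+|\dot w|+\omega)$. Hence there are $\mu,\mu'>0$ such that, for all $q\in\mathcal U$ and all velocities,
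\[
\dot\Phi\ge\mu\,(|w|^2+|\dot w|^2+\omega^2)\ge\mu'\Phi^2 .
\]

\paragraph{Escape.}
A motion that starts with zero velocity from $\mathcal U\setminus\Sigma$ has $\Phi(0)=d|w(0)|^2/2>0$. If it stayed in $\mathcal U$, then $\Phi$ would become unbounded by the time $1/(\mu'\Phi(0))$. However, while $q\in\mathcal U$, the kinetic energy $\mathcal T$ satisfies $\dot{\mathcal T}\le\kappa''(1+|u|)\sqrt{\mathcal T}$ for a constant $\kappa''$. For a locally integrable input, the velocity and $\Phi$ are therefore bounded on bounded time intervals. So the motion leaves $\mathcal U$. \qed

\medskip
If instead $K_u$ has a negative eigenvalue, take $Z_0$ with a single column and $S_0=Z_0\T SZ_0=-1$. Set $X=Z_0w$ and take any $d,d_x>0$. The leading quadratic form in $\dot\Phi$ becomes $\dot w^2+w^2$, and the last two steps are unchanged. This proves the remark after Corollary~\ref{cor}.

\begin{thebibliography}{99}

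\bibitem[Borja(2026)]{borja26}
Borja P (2026) Passivity-based nonlinear control. arXiv:2608.15218.

\bibitem[Borja et al.(2022)]{borja22}
Borja P, Dabiri A and Della Santina C (2022) Energy-based shape regulation of soft robots with unactuated dynamics dominated by elasticity. In: \emph{IEEE International Conference on Soft Robotics}.

\bibitem[Bullo(2002)]{bullo}
Bullo F (2002) Averaging and vibrational control of mechanical systems. \emph{SIAM Journal on Control and Optimization} 41(2).

\bibitem[Cazzolli et al.(2020)]{cazzolli}
Cazzolli A, Dal Corso F and Bigoni D (2020) Non-holonomic constraints inducing flutter instability in structures under conservative loadings. \emph{Journal of the Mechanics and Physics of Solids} 138: 103919.

\bibitem[Coron and Tr\'elat(2004)]{coron}
Coron JM and Tr\'elat E (2004) Global steady-state controllability of one-dimensional semilinear heat equations. \emph{SIAM Journal on Control and Optimization} 43(2).

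\bibitem[Della Santina et al.(2023)]{survey}
Della Santina C, Duriez C and Rus D (2023) Model-based control of soft robots: A survey of the state of the art and open challenges. \emph{IEEE Control Systems Magazine} 43(3).

\bibitem[Desoer and Lin(1985)]{desoer}
Desoer CA and Lin CA (1985) Tracking and disturbance rejection of MIMO nonlinear systems with PI controller. \emph{IEEE Transactions on Automatic Control} 30(9).

\bibitem[Duindam and Stramigioli(2004)]{duindam}
Duindam V and Stramigioli S (2004) Port-based asymptotic curve tracking for mechanical systems. \emph{European Journal of Control} 10(5).

\bibitem[Khalil(2002)]{khalil}
Khalil HK (2002) \emph{Nonlinear Systems}. Third edition. Prentice Hall.

\bibitem[Kirillov(2013)]{kirillov}
Kirillov ON (2013) \emph{Nonconservative Stability Problems of Modern Physics}. De Gruyter.

\bibitem[Liu et al.(2026)]{liu}
Liu B, Dickson AK and Sabelhaus AP (2026) Configuration control of underactuated soft manipulators using discrete elastic rod dynamics. arXiv:2612.44085.

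\bibitem[Milnor(1965)]{milnor}
Milnor J (1965) \emph{Lectures on the h-Cobordism Theorem}. Princeton University Press.

\bibitem[Pustina et al.(2023)]{psatid}
Pustina P, Borja P, Della Santina C and De Luca A (2023) P-satI-D shape regulation of soft robots. \emph{IEEE Robotics and Automation Letters} 8(1).

\bibitem[Pustina et al.(2024)]{decoupling}
Pustina P, Della Santina C, Boyer F, De Luca A and Renda F (2024) Input decoupling of Lagrangian systems via coordinate transformation: General characterization and its application to soft robotics. \emph{IEEE Transactions on Robotics} 40. arXiv:2306.07258.

\bibitem[Pustina et al.(2026)]{source}
Pustina P, Shahabi E, Feliu-Talegon D, De Luca A and Della Santina C (2026) Collocated shape regulation for soft robots. arXiv:2609.27469.

\bibitem[Romero et al.(2016)]{romero}
Romero JG, Donaire A and Ortega R (2016) Global stabilisation of underactuated mechanical systems via PID passivity-based control. arXiv:1610.06999.

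\bibitem[Seyranian and Mailybaev(2011)]{nicolai}
Seyranian AP and Mailybaev AA (2011) Paradox of Nicolai and related effects. \emph{Zeitschrift f\"ur angewandte Mathematik und Physik} 62.

\end{thebibliography}
\end{document}
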